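# Exact Spectral Segmentation Without an Eigengap

Claude

*Autonomous unpublished manuscript*

## Abstract

Meilă and Shi proved that spectral segmentation is exact when the random walk is block-stochastic and its spurious eigenvalues lie below those of the aggregated chain. We obtain exact recovery with the first hypothesis relaxed and the second removed. Consider the partitions into $k$ segments that are block-stochastic up to $\varepsilon$ and whose aggregated chain has no eigenvalue below $\tau$. For any $\sigma<\tau-2\varepsilon$ put $T=\sum_j(\lambda_j-\sigma)_+/(\tau-2\varepsilon-\sigma)$, where the $\lambda_j$ are the eigenvalues of the walk. We prove that there are at most $k^{O(T)}$ such partitions, and that $k^{O(T)}$ runs of a randomized polynomial-time algorithm list them all exactly. These bounds do not otherwise depend on the number of pixels, the degrees or the segment sizes. The constant 2 and the order of the exponent are optimal. If $\sigma<\tau-4\varepsilon$ with a fixed relative slack, and only $r$ spurious eigenvalues exceed $\sigma$, then $k^{O(r)}$ runs suffice.

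## 1 Introduction

The subject of this paper is *exact* segmentation from pairwise similarities. The similarities define a random walk on the data points. A partition is natural for this walk if points in the same segment have about the same probabilities of moving to the various segments. We ask when such a partition can be computed with every point in its correct place.

Spectral methods look for the partition in the leading eigenvectors of the walk. Meilă and Shi [19] showed that they succeed if these probabilities agree exactly and the eigenvalues that belong to the partition come first in the spectrum. Later deterministic guarantees of exactness [17, 4] tolerate perturbations, but they require every segment to be well connected internally, so the relevant eigenvalues must still come first. One weakly attached piece inside one segment violates this requirement. Methods that search a larger eigenspace [1, 15, 16, 5] avoid it, but their general guarantees are approximate.

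Our main result is that exactness survives when unrelated eigenvalues are mixed with the relevant ones. The partition need no longer be unique, so the task is to list all partitions of a given quality. We bound the length of this list optimally in terms of the spectrum, and we compute the list. As in [19], we call the data points *pixels*, although nothing is specific to images.

## 2 The block-stochastic criterion and the MNCut algorithm

Let $I$ be a set of $n$ pixels with similarities $S_{ij}=S_{ji}\ge0$ and degrees $d_i=\sum_jS_{ij}>0$. The walk has transition matrix $P=D^{-1}S$, where $D=\operatorname{diag}(d_i)$, and stationary distribution $\pi_i=d_i/\sum_jd_j$. The matrix $P$ is self-adjoint for
$$\langle f,g\rangle=\sum_i\pi_if(i)g(i),$$
with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n\ge-1$. Adjoints, projections, the norm $\|\cdot\|$ and the order $\preceq$ refer to this inner product. We write $\|f\|_1=\sum_i\pi_i|f(i)|$, $|\cdot|$ for the ordinary Euclidean norm, and $Y_+$ for the positive part of a number or a self-adjoint operator $Y$.

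Let $\Delta=(A_1,\dots,A_k)$ be a partition into $k\ge2$ nonempty segments. Let $z_t$ be the indicator of $A_t$, $p_t=\pi(A_t)$, and $s(i)$ the segment of pixel $i$. Let $\Pi$ be the projection onto the *piecewise constant* vectors $\operatorname{span}(z_1,\dots,z_k)$, and $\Pi^\perp=\mathrm{Id}-\Pi$. The *aggregated chain* and the deviations from it are
$$\hat P_{st}=\frac{\langle z_s,Pz_t\rangle}{p_s},\qquad e_t(i)=\sum_{j\in A_t}P_{ij}-\hat P_{s(i)t}=(\Pi^\perp Pz_t)(i).$$
The eigenvalues of $\hat P$ are those of $\Pi P\Pi$ on the range of $\Pi$. The $n-k$ eigenvalues of $\Pi^\perp P\Pi^\perp$ on the range of $\Pi^\perp$ are called *spurious*.

We say that $\Delta$ has *defect at most $\varepsilon$* if, for all $t$,
$$e_t(i)\ge-\varepsilon\quad(i\in A_t),\qquad e_t(i)\le\varepsilon\quad(i\notin A_t).\tag{1}$$
This holds in particular if all $|e_t(i)|\le\varepsilon$. Each $e_t$ has mean zero on each segment, so defect zero means that all the $e_t$ vanish. For $\tau\in[-1,1]$ and $\varepsilon\in[0,1]$ define
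$$\mathcal F(k,\tau,\varepsilon)=\{\Delta:\ k\text{ segments, defect at most }\varepsilon,\ \lambda_{\min}(\hat P)\ge\tau\}.$$

In [19], $P$ is called *block-stochastic* if the defect is zero and $\hat P$ is nonsingular. Proposition 2 of that paper shows that this is equivalent to having $k$ independent piecewise constant eigenvectors with nonzero eigenvalues. The MNCut algorithm groups the pixels by their entries in the top $k$ eigenvectors. By Proposition 4 of [19], it is exact if $P$ is block-stochastic and all spurious eigenvalues are smaller than $\lambda_{\min}(\hat P)$.

When the spurious eigenvalues are unrestricted, three questions arise: (1) how many partitions can $\mathcal F(k,\tau,\varepsilon)$ contain? (2) can they be found exactly? (3) how large a defect can be tolerated?

## 3 Markov walks and margins

A small defect need not make the eigenvectors nearly piecewise constant. It does make every pixel prefer its own segment by a definite margin. Fix $\sigma<\tau-2\varepsilon$ and put
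$$\eta=\tau-2\varepsilon-\sigma,\qquad M=\frac{P-\sigma\,\mathrm{Id}}{\eta},\qquad \Lambda=\frac{1-\sigma}{\eta}\ge1.\tag{2}$$
Then $M\preceq\Lambda\,\mathrm{Id}$ and $M\mathbf 1=\Lambda\mathbf 1$.

Let $\Delta\in\mathcal F(k,\tau,\varepsilon)$. Every diagonal entry of $\hat P$ is at least $\tau$. Hence $Pz_t$ lies in $[\tau-\varepsilon,1]$ on $A_t$ and in $[0,1-\tau+\varepsilon]$ elsewhere. It follows that
$$0\le (Mz_t)(i)\le\Lambda,\qquad \beta_t^*:=\frac{\langle z_t,Mz_t\rangle}{p_t}\in[1,\Lambda].\tag{3}$$

A *soft segmentation* is a tuple $x=(x_1,\dots,x_k)$ of nonnegative vectors with sum $\mathbf 1$. Given weights $w_t>0$ and offsets $\beta_t$, define
$$H(x)=\sum_tw_t\big(\langle x_t,Mx_t\rangle-\beta_t\langle\mathbf 1,x_t\rangle\big).$$
Call the pair $(w_t,\beta_t)$ *accurate* if
$$\Big|\frac1{w_tp_t}-1\Big|\le\frac1{8\Lambda},\qquad|\beta_t-\beta_t^*|\le\frac18.\tag{4}$$
In that case $8/9\le w_tp_t\le8/7$.

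**Proposition 1** *Let $\Delta\in\mathcal F(k,\tau,\varepsilon)$ and let all $k$ pairs be accurate. For every soft segmentation $x$, with $h=x-z$,*
$$H(x)-H(z)\le-\frac12\sum_tw_t\|h_t\|_1+\sum_tw_t\langle h_t,Mh_t\rangle.\tag{5}$$

*Proof.* Put $c_t^*=(2Mz_t-\beta_t^*\mathbf 1)/p_t$ and $K_{st}=\langle z_s,Mz_t\rangle/(p_sp_t)$. For $i\in A_s$,
$$c_t^*(i)=2K_{st}-K_{tt}+\frac{2e_t(i)}{\eta p_t}.$$
Let $t\ne s$ and $f=z_s/p_s-z_t/p_t$. Then $\|f\|^2=1/p_s+1/p_t$ and $\langle f,Mf\rangle\ge(\tau-\sigma)\|f\|^2/\eta$. By (1),
$$c_s^*(i)-c_t^*(i)=\langle f,Mf\rangle+\frac2\eta\Big(\frac{e_s(i)}{p_s}-\frac{e_t(i)}{p_t}\Big)\ge\frac1{p_s}+\frac1{p_t}.$$

Now put $c_t=w_t(2Mz_t-\beta_t\mathbf 1)$. By (3) and (4), $|c_t(i)-c_t^*(i)|\le3w_t/8$ and $1/p_t\ge7w_t/8$. So $c_s(i)-c_t(i)\ge(w_s+w_t)/2$, and
$$\sum_th_t(i)c_t(i)=-\sum_{t\ne s}x_t(i)\big(c_s(i)-c_t(i)\big)\le-\frac12\sum_tw_t|h_t(i)|.$$
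Substitute this into $H(x)-H(z)=\sum_t\langle h_t,c_t\rangle+\sum_tw_t\langle h_t,Mh_t\rangle$. ∎

Thus $\Delta$ is a sharp local maximum of $H$. Only the positive part of $M$ can make another segmentation competitive, and we will show that its trace controls the number of competitors.

## 4 Stochastic matrices with large spurious eigenvalues

All constants, including those in $O(\cdot)$, are absolute. We treat real arithmetic, eigendecomposition, and uniform and Gaussian sampling as exact primitives. Convex programs are solved only to a stated accuracy. "Polynomial time" means polynomial in $n$, $\log(1/\pi_{\min})$ and $\log(2+1/\eta)$, with $\gamma$ in place of $\eta$ in Proposition 3.

**Proposition 2** *Let $\sigma<\tau-2\varepsilon$ and*
$$T=\frac{\sum_{j=1}^n(\lambda_j-\sigma)_+}{\tau-2\varepsilon-\sigma}.$$
*There is a randomized polynomial-time algorithm which, given $S,k,\tau,\varepsilon,\sigma$, returns each $\Delta\in\mathcal F(k,\tau,\varepsilon)$ with probability at least $k^{-CT}$. Consequently*
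$$|\mathcal F(k,\tau,\varepsilon)|\le k^{CT},$$
*and $k^{O(T)}$ runs produce exactly the family $\mathcal F(k,\tau,\varepsilon)$ with probability at least $0.99$.*

If $m$ eigenvalues exceed $\sigma$, then $T\le\Lambda m$. Nothing is assumed about their spacing.

The quantity $T$ also counts the $k$ eigenvalues that belong to the partition. With a little more room for the defect, only the spurious ones enter the exponent.

**Proposition 3** *Let $\gamma=\tau-4\varepsilon-\sigma>0$, let $\theta=\gamma/(1-\sigma)$, and let $r\ge0$ be an integer. There is a randomized polynomial-time algorithm which, given $S,k,\tau,\varepsilon,\sigma,r$, returns each $\Delta\in\mathcal F(k,\tau,\varepsilon)$ that has at most $r$ spurious eigenvalues above $\sigma$ with probability at least $k^{-Cr/\theta^5}$.*

For $r=0$ the probability is one. The case $\varepsilon=r=0$ covers every instance of the exactness theorem of [19]. For fixed $r$ and $\theta$, listing takes polynomial time however large $k$ is.

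Both results use a procedure that we call *Annealed NCut* (ANCut). Its inputs are $M$, pairs $(w_t,\beta_t)$, arbitrary starting vectors $x^0_t$, a noise level $a>0$, and an operator $N$ with $N\succeq0$ and $N\succeq M$. The eigendecomposition of $N$ gives vectors $v_i\in\mathbb R^n$ with $N_{ij}=\pi_j\,v_i\cdot v_j$. Put
$$\Phi f=\sum_i\pi_if(i)v_i,\qquad\text{so that}\qquad|\Phi f|^2=\langle f,Nf\rangle.$$
Define
$$L=\sqrt{8\ln k},\qquad a_l=2^{-l}a,\qquad\psi_{it}(u)=\big(4u\sqrt{w_t}\,|v_i|-w_t/4\big)_+.$$
Let $R$ be the first $l\ge1$ with $16a_l\sqrt{2nk}\,\max_i|v_i|\le\min_t\sqrt{w_t}$, and let $\zeta=\min(a_R^2/R,\ \pi_{\min}\min_tw_t/10)$. For $l=1,\dots,R$, ANCut performs two steps.

1. For each $t$, draw $y_t^l=\sqrt{w_t}\,\Phi x_t^{l-1}+a_lg_t^l$, where the $g_t^l$ are independent standard Gaussian vectors.
2. Using a fixed deterministic solver, find a soft segmentation $x^l$ that maximizes, to within $\zeta$,
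$$F_l(x)=H(x)-2\sum_t\big|\sqrt{w_t}\,\Phi x_t-y_t^l\big|^2-\sum_{i,t}\pi_i\,\psi_{it}(a_lL)\,x_t(i).\tag{6}$$

Finally it assigns each pixel $i$ to the $t$ that maximizes $x_t^R(i)$.

The function $F_l$ is concave because $M-2N\preceq0$. Its last term keeps the noise from pulling a pixel into each of the $k-1$ wrong segments in turn. This is why the bound is $k^{O(T)}$ rather than $2^{O(kT)}$, even for segments of very different sizes. Appendices A and B choose the inputs and prove the two propositions.

**Proposition 4** *The bounds are optimal in the following senses.*

*(a) Proposition 2 becomes false if $2\varepsilon$ is replaced by $c\varepsilon$ with any $c<2$.*

*(b) For all $k\ge2$ and $r\ge0$ there is an instance with $\varepsilon=0$, $\theta=1$ and $T=k+r$ in which at least $k^r$ partitions satisfy the hypotheses of Propositions 2 and 3.*

*(c) Under the randomized Exponential Time Hypothesis, no algorithm decides whether $\mathcal F(2,\frac12,0)$ is empty in time $2^{o(T)}$ times a polynomial, where $T$ is computed at $\sigma=0$.*

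We record two consequences of Proposition 2. The first concerns nearly disconnected graphs and assumes nothing about the inside of the segments. The second allows $\hat P$ to have eigenvalues of both signs, so that at $\varepsilon=0$ it applies to every block-stochastic partition.

**Corollary 5** *(a) Let $0<\alpha\le1$ and let $m$ be the number of eigenvalues of $P$ above $1-5\alpha$. There are at most $k^{O(m)}$ partitions into $k$ segments in which every pixel leaves its segment in one step with probability at most $\alpha$.*

*(b) Let $0<\tau\le1$, $\tau^2>6\varepsilon$ and $T'=\operatorname{Tr}P^2/(\tau^2-6\varepsilon)$. There are at most $k^{O(T')}$ partitions into $k$ segments such that $\frac12\sum_t|e_t(i)|\le\varepsilon$ for all $i$ and all eigenvalues of $\hat P$ have modulus at least $\tau$.*

*These partitions can be listed in $k^{O(m)}$ and $k^{O(T')}$ polynomial-time runs respectively.*

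Proposition 4 and Corollary 5 are proved in Appendix C.

## 5 Relationship to other recovery guarantees

The closest deterministic results on exact recovery are those of Ling and Strohmer [17] and of Boedihardjo, Deng and Strohmer [4]. Suppose that each pixel leaves its segment with probability at most $\alpha$, and that the walk inside each segment has spectral gap at least $\mu$. Then [17] recovers the partition by semidefinite programming if $\alpha/(1-\alpha)<\mu/4$. For ratio cuts, [4] proves that spectral clustering itself is exact when the analogous ratio is $O(1/\ln n)$, with a constant that depends on $k$ and on the balance of the segments. Both results concern nearly disconnected graphs with no large spurious eigenvalue. The case $r=0$ of Proposition 3 is in the spirit of [17], and we do not improve their constant on their class of graphs. Our contribution is Proposition 2 and the case $r\ge1$. The structure theorems of [21, 18] also need a gap in the spectrum, and they bound the misclassified volume instead of making it zero.

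For graphs with few large eigenvalues, the standard tools are subspace enumeration [15, 1] and semidefinite hierarchies [11]. They approximate a set or an objective value. Kumar, Louis and Tulsiani [16] and Buhai, Hua, Steurer and Vári-Kakas [5] use the spectrum to recover nearly block-stochastic colorings up to a small fraction of the vertices. In [5] the deviations $e_t$ are controlled in mean square. We control them at every pixel, and in return obtain exact answers and a list whose length is free of $n$. A finer net in the eigenspace would not give this: resolving one pixel costs a power of $n$ per dimension, and for $\varepsilon>0$ the indicators need not lie in the eigenspace.

Two other results treat special classes of inputs. Bilu, Daniely, Linial and Saks [3] solve dense and metric Max-Cut exactly under a margin condition at every vertex. Avrachenkov, Sibemberg and Van Werde [2] recover communities from non-leading eigenvectors in a random latent space model, with $o(n)$ errors.

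Several ideas in our proofs come from earlier work.

- The scores $c_t^*$ are those of weighted kernel $k$-means [6].
- Step 2 resembles the concave-convex procedure [24]. Separate treatment of the large eigenvalues of a quadratic form also appears in [14].
- Gaussian observations of increasing precision underlie Eldan's stochastic localization [9], in the interpretation of [7]. Driving that process by a computable estimate is the method of [8].
- Counting solutions through the success probability of an algorithm is the argument of Karger and Stein [13].
- Appendix B starts from the relaxation of [23, 17] and analyzes it by a direct comparison of objective values, as in [10].

To our knowledge, the bound on the total information cost over all noise levels (Lemma 6) and its consequences are new.

## 6 Conclusions

Exact segmentation does not require the eigenvalues of the partition to lead the spectrum. A defect $\varepsilon$ lowers the relevant spectral threshold from $\tau$ to $\tau-2\varepsilon$, and the spectral mass above any lower level bounds both the number of answers and the cost of finding them.

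Some questions remain. We do not know the best constant in place of 4 in Proposition 3; the example for Proposition 4(a) shows that it is at least 2. The power $\theta^{-5}$ and the absolute constants have not been optimized, and we make no claim about practical running times. A deterministic algorithm with the same guarantees would also be of interest.

## A Proof of Proposition 2

Fix $\Delta\in\mathcal F(k,\tau,\varepsilon)$ and an operator $N$ with $N\succeq0$ and $N\succeq M$. Define a measure on the pixels by $\nu_i=\pi_i|v_i|^2=N_{ii}$, with total mass $T_N=\operatorname{Tr}N$. Testing $N$ on $\mathbf 1$, and on the orthonormal vectors $z_t/\sqrt{p_t}$, gives
$$T_N\ge\max(\Lambda,k).\tag{7}$$
For $l\ge0$ put $E_l=\sum_tw_t|\Phi(x_t^l-z_t)|^2$.

**Lemma 6** *Suppose all pairs $(w_t,\beta_t)$ are accurate, and let $J=\{i:16aL|v_i|>\sqrt{w_{s(i)}}\}$. Then ANCut returns $\Delta$ with probability at least*
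$$\exp\Big(-O\big(1+E_0/a^2+\nu(J)\ln k+T_N/k\big)\Big).$$

*Proof.* We compare the algorithm with a *guided* process, in which step 1 is replaced by
$$y_t^l=\sqrt{w_t}\,\Phi z_t+a_lg_t^l$$
and everything else is unchanged. Expectations refer to the guided process.

*The error in one round.* Fix $l\ge1$ and write $h=x^l-z$. Write $g_t^l\cdot v_i=|v_i|G_{it}$, where each $G_{it}$ is standard normal. No independence among them will be used. By (5), (6) and $M\preceq N$,
$$-\zeta\le F_l(x^l)-F_l(z)\le-\frac12\sum_tw_t\|h_t\|_1-E_l+\sum_{i,t}\pi_ih_t(i)\big(4a_l\sqrt{w_t}|v_i|G_{it}-\psi_{it}(a_lL)\big).$$
Therefore $E_l+\frac14\sum_tw_t\|h_t\|_1\le\zeta+\sum_{i,t}\pi_ib_{it}$, where
$$b_{it}=h_t(i)\big(4a_l\sqrt{w_t}|v_i|G_{it}-\psi_{it}(a_lL)\big)-\frac{w_t}4|h_t(i)|.$$
If $t\ne s(i)$, then $h_t(i)\in[0,1]$, so $b_{it}\le\big(\psi_{it}(a_l|G_{it}|)-\psi_{it}(a_lL)\big)_+$. If $t=s(i)$, then $h_t(i)\in[-1,0]$, so $b_{it}\le\psi_{it}(a_l|G_{it}|)+\psi_{it}(a_lL)$. Since $\psi_{it}$ is nondecreasing,
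$$E_l+\frac14\sum_tw_t\|h_t\|_1\le\zeta+2\sum_{i\in J}\pi_i\psi_{i,s(i)}(a_lL)+\sum_{i,t}\pi_i\psi_{it}(a_l|G_{it}|)\,1_{\{|G_{it}|>L\}}.\tag{8}$$
Here we used that $\psi_{i,s(i)}(a_lL)=0$ for $i\notin J$.

*The guided process succeeds.* Take $l=R$. By Chebyshev's inequality and a union bound, all $|G_{it}|$ are at most $\sqrt{2nk}$ with probability at least $1/2$. Also $L\le\sqrt{2nk}$. On this event, the choice of $R$ makes all the $\psi$ terms in (8) vanish. Then $w_t\pi_i|h_t(i)|\le4\zeta$, so $|h_t(i)|\le2/5$ for all $i,t$, and the output is $\Delta$.

*The sum over rounds.* For $A,B>0$, a geometric series gives
$$\sum_l\frac{(Aa_l-B)_+}{a_l^2}\le\sum_{l:\,a_l>B/A}\frac A{a_l}\le\frac{2A^2}B.$$
Taking $A=4u\sqrt{w_t}|v_i|$ and $B=w_t/4$, we get for every $u\ge0$
$$\sum_l\frac{\pi_i\psi_{it}(a_lu)}{a_l^2}\le128u^2\nu_i.\tag{9}$$
The right side depends neither on $w_t$ nor on the number of rounds. For a standard normal $G$, Cauchy–Schwarz gives
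$$\mathbb E\big[G^21_{\{|G|>L\}}\big]\le\sqrt6\,e^{-L^2/4}\le3/k^2.$$
Take expectations in (8), which allows us to replace every $G_{it}$ in every round by the same $G$. Divide by $a_l^2$, sum over $l$ and apply (9):
$$\sum_{l=1}^R\frac{\mathbb E E_l}{a_l^2}\le1+256L^2\nu(J)+384\,T_N/k.\tag{10}$$

*Change of measure.* In both processes $x^l$ is the same function of $y^l$. Given the past, the two laws of $y^l$ are Gaussian with covariance $a_l^2\,\mathrm{Id}$, and their means are at squared distance $E_{l-1}$. By the chain rule, the relative entropy of the guided law of $(y^1,\dots,y^R)$ with respect to the algorithm's law is
$$\mathrm{KL}=\sum_{l=1}^R\frac{\mathbb EE_{l-1}}{2a_l^2}\le\frac{2E_0}{a^2}+2\sum_{l=1}^R\frac{\mathbb EE_l}{a_l^2}.\tag{11}$$
Let $q$ be the probability that the algorithm returns $\Delta$. The same event has guided probability at least $1/2$, so the data processing inequality gives $\mathrm{KL}\ge\frac12\ln(1/q)-\ln2$. Hence $q\ge\frac14e^{-2\mathrm{KL}}$, and (10) and (11) finish the proof. ∎

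It remains to find accurate pairs. A segment can have arbitrarily small mass $p_t$, so a search over all scales would introduce a dependence on $\pi_{\min}$. The measure $\nu$ lets us avoid this.

**Lemma 7** *Draw a pixel $i$ with probability $\nu_i/T_N$. Independently draw $u$ uniformly from $(0,18T_N^2]$ and $\beta_t$ uniformly from $[0,2\Lambda]$, and put $w_t=|v_i|^2/u$. Then $(w_t,\beta_t)$ is accurate with probability at least $T_N^{-21}$.*

*Proof.* Consider $U(i)=\sqrt{p_t}\,|v_i|$ as a random variable under $\pi$ conditioned on $A_t$. By (3),
$$\sqrt{p_t}\le|\Phi z_t|\le\sum_{i\in A_t}\pi_i|v_i|,$$
so $\mathbb EU\ge1$. Also $\mathbb EU^2=\nu(A_t)\le T_N$. The events $U<1/4$ and $U>4T_N$ therefore each contribute at most $1/4$ to $\mathbb EU$. So the set $A'=\{i\in A_t:1/4\le U(i)\le4T_N\}$ satisfies
$$\nu(A')=\mathbb E[U^21_{A'}]\ge\big(\mathbb E[U1_{A'}]\big)^2\ge1/4.$$

For $i\in A'$, the first condition in (4) reads $|u/U(i)^2-1|\le1/(8\Lambda)$. It holds on a subinterval of $(0,18T_N^2]$ of length at least $1/(64\Lambda)$. The second condition has probability $1/(8\Lambda)$. By (7), the probability of an accurate pair is at least
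$$\frac1{4T_N}\cdot\frac1{64\Lambda\cdot18T_N^2}\cdot\frac1{8\Lambda}\ge2^{-16}T_N^{-5}\ge T_N^{-21}.\qquad∎$$

We abandon a run if some $w_t\notin[1/2,\,2/\pi_{\min}]$. This never discards accurate pairs. It keeps $R$ and $\log(1/\zeta)$ polynomial, so each run takes polynomial time.

We also need the elementary inequality
$$\min(k,Q)\ln Q\le3Q\ln k\qquad(Q\ge1,\ k\ge2).\tag{12}$$
It is clear for $Q\le k$. For $Q>k$, use $k\ln Q=k\ln k+k\ln(Q/k)\le Q\ln k+Q$.

To prove Proposition 2, take $N=M_+$, $a=1$ and $x^0=0$, and draw the $k$ pairs independently as in Lemma 7. Then $T_N=T\ge k$. By (12), all pairs are accurate with probability at least $T^{-21k}\ge k^{-63T}$. In that case Cauchy–Schwarz gives
$$E_0=\sum_tw_t|\Phi z_t|^2\le\sum_tw_tp_t\,\nu(A_t)\le\tfrac87T.$$
Since $\nu(J)\le T$, Lemma 6 shows that $\Delta$ is returned with overall probability at least $k^{-CT}$.

The algorithm does not depend on $\Delta$, and different outputs are disjoint events. Hence $|\mathcal F(k,\tau,\varepsilon)|\le k^{CT}$. By a union bound, $O(k^{CT}\,T\ln k)$ runs return every member with probability at least $0.99$. Membership can be tested directly, so all other outputs are discarded. ∎

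## B Proof of Proposition 3

Fix $\Delta$ as in the statement. Let $W$ be the projection onto the span of the spurious eigenvectors with eigenvalue above $\sigma$. Then $W\Pi=0$ and $\operatorname{Tr}W\le r$. We construct inputs for ANCut that already describe most of the segments well.

**A relaxation.** Consider the self-adjoint operators $X$ with
$$X\succeq0,\qquad X_{ij}\ge0,\qquad X\mathbf 1=\mathbf 1,\qquad\operatorname{Tr}X=k.$$
They are stochastic, so $X\preceq\mathrm{Id}$, and $\Pi$ is one of them. Let $X$ maximize $\operatorname{Tr}(PX)$ among them to within $\gamma\pi_{\min}^2/10$. Put
$$\delta=\operatorname{Tr}(\Pi^\perp X)=\operatorname{Tr}\big(\Pi(\mathrm{Id}-X)\big).$$
We have
$$\operatorname{Tr}\big(P(\Pi-X)\big)=\operatorname{Tr}\big(\Pi P\Pi(\mathrm{Id}-X)\big)-\operatorname{Tr}(\Pi^\perp P\Pi^\perp X)-2\operatorname{Tr}(X\Pi^\perp P\Pi).$$
The first trace on the right is at least $\tau\delta$. The second is at most $\sigma\delta+(1-\sigma)r$, because $\Pi^\perp P\Pi^\perp\preceq\sigma\Pi^\perp+(1-\sigma)W$. For the third, $Xz_t-z_t$ has mean zero, is nonpositive on $A_t$ and is nonnegative elsewhere. So by $\langle z_t,e_t\rangle=0$ and (1),
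$$\operatorname{Tr}(X\Pi^\perp P\Pi)=\sum_t\frac{\langle Xz_t-z_t,e_t\rangle}{p_t}\le\varepsilon\sum_t\frac{\|Xz_t-z_t\|_1}{p_t}=2\varepsilon\delta.$$
Together these give $\gamma\delta\le(1-\sigma)r+\gamma\pi_{\min}^2/10$, that is,
$$\delta\le r/\theta+\pi_{\min}^2/10.\tag{13}$$

If $r=0$, then
$$\sum_{i,j}\pi_i\pi_j\Big(\frac{X_{ij}-\Pi_{ij}}{\pi_j}\Big)^2=\operatorname{Tr}\big((X-\Pi)^2\big)\le2\delta<\pi_{\min}^2/4.$$
The ratio $\Pi_{ij}/\pi_j$ is at least 1 when $s(i)=s(j)$ and is 0 otherwise. So the test $X_{ij}/\pi_j>1/2$ recovers $\Delta$. From now on $r\ge1$, and hence $\delta\le2r/\theta$.

For $Y\succeq0$ and self-adjoint $Z$ one has $Y\preceq2ZYZ+2(\mathrm{Id}-Z)Y(\mathrm{Id}-Z)$. Applying this to $(Y,Z)=(\Pi,X)$ and $(X,\Pi)$ gives
$$\Pi\preceq2X+2Y_1,\qquad X\preceq2\Pi+2Y_2,\tag{14}$$
where $Y_1=(\mathrm{Id}-X)\Pi(\mathrm{Id}-X)$ and $Y_2=\Pi^\perp X\Pi^\perp$ are positive semidefinite with trace at most $\delta$.

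**The operator $N$ and the noise level.** Define $\eta,M,\Lambda$ by (2) with $\sigma'=\sigma+\gamma/2$ in place of $\sigma$. Then $\eta\ge\gamma/2$ and $\Lambda\le2/\theta$. Put $\kappa=10/\theta^2$. We claim that
$$M\preceq\kappa(\Pi+W).\tag{15}$$

Let $\mathcal E(f)=\langle f,(\mathrm{Id}-P)f\rangle$, a nonnegative quadratic form. Split $f=f_1+f_2$ with $f_1=(\Pi+W)f$. Then
$$\mathcal E(f_2)\ge(1-\sigma)\|f_2\|^2,\qquad\mathcal E(f_1)\le2\mathcal E(\Pi f)+2\mathcal E(Wf)\le2(1-\sigma)\|f_1\|^2.$$
Cauchy–Schwarz gives $\mathcal E(f)\ge(1-\theta/2)\mathcal E(f_2)-(2/\theta)\mathcal E(f_1)$. Since $(1-\theta/2)(1-\sigma)=1-\sigma'$,
$$\eta\langle f,Mf\rangle=(1-\sigma')\|f\|^2-\mathcal E(f)\le\frac{5(1-\sigma)}\theta\|f_1\|^2,$$
which proves (15).

Choose
$$N=2\kappa X+(M-2\kappa X)_+,\qquad a=\frac1{48L\sqrt\kappa}.$$
Then $N\succeq0$, $N\succeq M$ and $\|N\|\le2\kappa+\Lambda\le3\kappa$. By (14) and (15), $M-2\kappa X\preceq\kappa(W+2Y_1)$, so $(M-2\kappa X)_+$ has trace at most $\kappa(r+2\delta)$. Using (14) again,
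$$N\preceq4\kappa\Pi+N_1,\qquad N_1\succeq0,\qquad\operatorname{Tr}N_1\le\kappa(r+6\delta)=O(r/\theta^3).$$

Comparing diagonal entries gives $\nu_i\le4\kappa\pi_i/p_{s(i)}+(N_1)_{ii}$. If the pairs are accurate and $i\in J$, then $|v_i|^2>9\kappa w_{s(i)}\ge8\kappa/p_{s(i)}$, so $\nu_i\le2(N_1)_{ii}$. Thus, for accurate pairs,
$$\nu(J)=O(r/\theta^3),\qquad T_N/k=O(r/\theta^3).\tag{16}$$

**A preliminary partition.** We use the following published result [20]. For weighted points in Euclidean space and any $k$, a polynomial-time algorithm finds, with probability at least $1/2$, a clustering whose weighted $k$-means cost is within an absolute constant factor of the optimum.

Apply it with weights $\pi_i$ to points whose Gram matrix is $(X_{ij}/\pi_j)$, and condition on its success. Splitting a cluster does not increase the cost, so we may assume that it returns $k$ nonempty sets $B_1,\dots,B_k$. Let $\Pi_0$ be the projection onto the span of their indicators. Their cost is $\operatorname{Tr}((\mathrm{Id}-\Pi_0)X)$, whereas the cost of $\Delta$ is $\delta$. By (14),
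$$\delta_0:=\operatorname{Tr}\big((\mathrm{Id}-\Pi_0)\Pi\big)=O(\delta)=O(r/\theta).$$

We claim that the segments of $\Delta$ can be numbered so that
$$\rho_t:=\min\Big(1,\frac{\pi(A_t\triangle B_t)}{p_t}\Big)\qquad\text{satisfies}\qquad\sum_t\rho_t\le4\delta_0.\tag{17}$$
Put $p_{st}=\pi(A_s\cap B_t)$, $p'_t=\pi(B_t)$ and
$$\alpha_s=\sum_t\frac{p_{st}}{p_s}\Big(1-\frac{p_{st}}{p'_t}\Big),\qquad\alpha'_t=\sum_s\frac{p_{st}}{p'_t}\Big(1-\frac{p_{st}}{p_s}\Big).$$
Both families sum to $k-\operatorname{Tr}(\Pi\Pi_0)=\delta_0$.

If $\alpha_s<1/2$, some $t$ has $p_{st}/p'_t\ge1-\alpha_s>1/2$, and different $s$ give different $t$. For such a pair, $p'_t\le2p_s$ and $1-p_{st}/p_s\le2\alpha'_t$. Hence $\pi(A_s\triangle B_t)\le2(\alpha_s+\alpha'_t)p_s$. Extend this matching to a bijection and number the segments accordingly. Then $\rho_t\le2(\alpha_t+\alpha'_t)$ for all $t$, trivially so when $\alpha_t\ge1/2$. This proves (17).

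**The pairs.** Let $\tilde M$ be obtained from $M$ by raising all eigenvalues below $-16\Lambda^2$ to that value. Define the *default* pair
$$w_t=1/p'_t,\qquad\beta_t=\langle1_{B_t},\tilde M1_{B_t}\rangle/p'_t.$$
Call $t$ *good* if $\rho_t\le2^{-20}\Lambda^{-4}$. We check that the default pair of a good index is accurate.

The first condition in (4) holds since $|p'_t/p_t-1|\le\rho_t$. For the second, note that $0\preceq\tilde M-M\preceq M^2/(16\Lambda^2)$, and that (3) gives
$$\|Mz_t\|^2\le\Lambda\langle\mathbf 1,Mz_t\rangle=\Lambda^2p_t.$$
So $\langle z_t,\tilde Mz_t\rangle/p_t$ is within $1/16$ of $\beta_t^*$. The unit vectors along $z_t$ and $1_{B_t}$ are at distance at most $2\sqrt{\rho_t}$, and $\|\tilde M\|\le16\Lambda^2$. Their Rayleigh quotients therefore differ by at most $64\Lambda^2\sqrt{\rho_t}\le1/16$, as required.

By (16) and (17), there is $Q=O(r/\theta^5)$ such that $T_N\le kQ$ and the number $b$ of indices that are not good is at most $\min(k,Q)$. The algorithm marks each index independently with probability $1/k$. It uses Lemma 7 for the marked indices and the default pair for the others. All pairs are accurate with probability at least
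$$k^{-b}(1-1/k)^{k-b}\,T_N^{-21b}\ge k^{-O(Q)},\tag{18}$$
because $b\ln T_N\le b\ln k+b\ln Q\le4Q\ln k$ by (12).

**The starting point.** Put $x_t^0=1_{B_t}$ if $w_tp'_t\le3$, and $x_t^0=0$ otherwise. Suppose the pairs are accurate. If $\rho_t<1$, then $w_tp'_t\le16/7$, so $x_t^0=1_{B_t}$ and $w_t\|x_t^0-z_t\|^2\le\frac87\rho_t$. If $\rho_t=1$, then $w_t\|x_t^0-z_t\|^2\le3+\frac87$. Hence
$$E_0\le5\|N\|\sum_t\rho_t\le60\kappa\delta_0,\qquad E_0/a^2=O(r\theta^{-5}\ln k).$$
With (16), Lemma 6 shows that ANCut returns $\Delta$ with conditional probability at least $k^{-O(r/\theta^5)}$. Multiplying by (18), and by the factor $1/2$ for the preliminary partition, completes the proof. ∎

## C Proofs of Proposition 4 and Corollary 5

**Proposition 4(a).** Let 4 divide $n$. Let $u_i=1$ on $n/4$ pixels, $u_i=-1$ on $n/4$ pixels and $u_i=0$ on the rest. Put $S_{ij}=1+u_iu_j$. Then $P=S/n$ has eigenvalues $1,\frac12,0,\dots,0$.

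Let $A_1$ consist of the pixels with $u_i=1$ and any half of those with $u_i=0$, and let $A_2$ be its complement. Then $(Pz_1)(i)=\frac12+\frac14u_i$. So $\hat P$ has diagonal entries $\frac58$ and eigenvalues $1,\frac14$, and all $|e_t(i)|=\frac18$. Therefore
$$\big|\mathcal F(2,\tfrac14,\tfrac18)\big|\ge\binom{n/2}{n/4}.$$
With $c\varepsilon$ in place of $2\varepsilon$, the value $\sigma=0$ would be admissible. It would give $T=12/(2-c)$ and a bound independent of $n$, a contradiction. Each of these partitions has just one positive spurious eigenvalue, so the example applies to Proposition 3 as well.

**Proposition 4(b).** Let $S$ be block diagonal with $k+r$ all-one blocks, and take $\tau=1$ and $\varepsilon=\sigma=0$. Then $T=k+r$ and $\theta=1$. Every grouping of the blocks into $k$ segments belongs to $\mathcal F(k,1,0)$ and has $r$ positive spurious eigenvalues. Placing the first $k$ blocks in different segments and the others arbitrarily gives $k^r$ groupings.

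**Proposition 4(c).** Monotone 1-in-3 SAT asks for a 0/1 assignment with exactly one 1 in each of a given set of triples of variables. By the sparsification lemma [12] and the linear-size reduction from 3-SAT [22], the hypothesis excludes algorithms for it that are subexponential in the number of variables. We may assume that every variable occurs in a triple.

Take one pixel per variable and two more, $o$ and $o'$. For each triple $\{i,j,j'\}$ consider the linear form
$$z(i)+z(j)+z(j')-z(o)-2z(o').$$
Let $\Gamma$ be the symmetric matrix of the sum of the squares of these forms. Then $\Gamma\mathbf 1=0$. A 0/1 vector in its kernel with $z(o)=z(o')$ is constant. One with $z(o)\ne z(o')$ gives a satisfying assignment, after complementing if necessary. Conversely, every satisfying assignment gives such a vector. So the instance is satisfiable exactly when $\ker\Gamma$ contains a nonconstant 0/1 vector.

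Put
$$P=S=\tfrac12\mathrm{Id}+\tfrac1{2n}\mathbf 1\mathbf 1^{\mathsf T}-\frac{\Gamma}{2n\max_{i,j}|\Gamma_{ij}|}.$$
This matrix is symmetric and stochastic. For a partition into two segments, the second eigenvalue of $\hat P$ is the Rayleigh quotient of $z_1-p_1\mathbf 1$. It is at least $\frac12$ exactly when $\Gamma z_1=0$, and in that case the defect is zero. Thus $\mathcal F(2,\frac12,0)$ is nonempty exactly when the instance is satisfiable. Since $T\le2n$, the claim follows. ∎

**Corollary 5(a).** Such a partition has defect at most $\alpha$, and $\lambda_{\min}(\hat P)\ge1-2\alpha$ by Gershgorin's theorem. Apply Proposition 2 with $\sigma=1-5\alpha$. Then $\eta=\alpha$ and $T\le5m$.

**Corollary 5(b).** The matrix $P^2$ is the walk for the similarities $SD^{-1}S$, which have the same degrees as $S$. Since $\sum_te_t=0$, every piecewise constant $f$ with values in $[0,1]$ satisfies $|(\Pi^\perp Pf)(i)|\le\varepsilon$ for all $i$. In particular $|e_t(i)|\le\varepsilon$. Hence the entries of
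$$\Pi^\perp P^2z_t=\Pi^\perp P(\Pi Pz_t)+\Pi^\perp Pe_t$$
are at most $\varepsilon+2\varepsilon$ in modulus. Moreover, $\langle f,P^2f\rangle\ge\|\Pi Pf\|^2\ge\tau^2\|f\|^2$ for all piecewise constant $f$. So the partition belongs to the family $\mathcal F(k,\tau^2,3\varepsilon)$ of the walk $P^2$. Apply Proposition 2 to that walk with $\sigma=0$. ∎
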